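# On Indefinite Matrices the Coordinate-wise Power Method Can Be Quadratically Slower than the Power Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The coordinate-wise power method (CPM) of Lei, Zhong and Dhillon updates only the $k$ of $n$ coordinates that a power iteration would change the most. We determine its worst-case local rate on symmetric matrices, up to absolute constants, for every $k$. Let the dominant eigenvalue be $1$ and let the others lie in $[-1+\delta_-,1-\delta_+]$, where $\delta_\pm\in(0,1]$, $\delta=\min(\delta_+,\delta_-)\le\frac12$ and $n\ge7/\delta_-$. From a start whose Rayleigh quotient is within $\delta/2$ of $1$, reducing the error by a factor $\varepsilon\le\frac1{10}$ takes

$$\Theta\Big(\Big(\frac1\delta+\frac{n-k}{k}\cdot\frac1{\delta_+\delta_-}\Big)\log\frac1\varepsilon\Big)$$

iterations in the worst case. With equal gaps and $k\le n/2$, CPM can therefore need order $\delta^{-2}$ passes per digit, where the power method needs order $\delta^{-1}$. For $2\le k\le n/2$, greedy selection can lose the same factor to uniformly random selection. For $k=n/20$, small fixed $\delta$ and $\varepsilon$, and $n\to\infty$, we also construct matrices on which CPM is this slow from a uniformly random start, with probability tending to one. The matrices that exhibit the slowdown are indefinite and have entries of both signs.

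## 1 Introduction

The power method (PM) is the basic tool for finding a dominant eigenvector. If the other eigenvalues are smaller in magnitude by a factor $1-\delta$, it gains a digit of accuracy every $O(1/\delta)$ passes over the matrix. Lei, Zhong and Dhillon [1] proposed to spend this work selectively. Their coordinate-wise power method keeps track of the residual

$$c=\frac{Ax}{x^TAx}-x\tag{1}$$

of the unit iterate $x$, and updates only the $k$ coordinates where $|c_i|$ is largest. One pass now pays for $n/k$ iterations.

The analysis in [1] assumes that $A$ is positive semidefinite and that the unselected part of $c$ has relative norm $O(\delta)$ at every iteration. As noted in [2], the second assumption may force $k$ to be close to $n$. The experiments in [1] use $k=n/20$, include indefinite matrices, and show substantial speedups. This leaves two questions.

*The first question: what rate can be guaranteed without these assumptions?* Let $\delta_+$ and $\delta_-$ be the gaps at the positive and negative ends of the spectrum, and let $\delta$ be the smaller one. We show that near the dominant eigenvector CPM gains a digit every $O(\Lambda)$ iterations, where

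$$\Lambda=\frac1\delta+\frac{n-k}{k}\cdot\frac1{\delta_+\delta_-}.\tag{2}$$

*The second question: is the product of the gaps necessary?* The two gaps belong to orthogonal eigenvectors, and PM pays only for the worse of them. So one might expect the product to be an artifact of the proof. Our main result is that (2) is tight for every $k$ when $\delta\le\frac12$ and $n\ge7/\delta_-$. The greedy rule couples the two ends of the spectrum. Each useful update excites an oscillation, and the rule then spends order $1/\delta_-$ iterations following that oscillation.

*Relation to earlier work.* Other coordinate-wise eigenvalue solvers are analyzed in [2, 3], and [3] reports that greedy line-search methods often fail when several coordinates move at once. For convex problems, upper bounds of product form are known for top-$k$ gradient descent [4] and for greedy relaxation [5]. Our upper bound adapts that descent argument to CPM and sharpens the factor $n/k$ to $(n-k)/k$.

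The main contribution is the lower bound. The single-coordinate greedy rule has a guarantee at least as good as that of random selection [6], and Stich, Raj and Jaggi [7] give a quadratic on which it is no better. Sun and Ye [8] separate cyclic from random selection. The tight analyses in [9, 10] let an adversary choose any error of bounded relative norm, so they give no lower bound for the top-$k$ rule itself. We know of no earlier example in which this rule attains the product.

*Extensions.* The same instances give tight rates for the coordinate-wise Jacobi method of [1] on symmetric systems with unit diagonal, and for top-$k$ gradient descent with long steps.

Section 2 recalls the method, and Section 3 describes its linearization. Section 4 states the convergence results, and Section 5 presents the hard instances. Section 6 gives the extensions. Proofs are in the Appendix.

## 2 Coordinate-wise Power Method

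CPM is unchanged when $A$ is rescaled, so we take the dominant eigenvalue to be $1$. Throughout, $\delta_\pm\in(0,1]$ and $\delta=\min(\delta_+,\delta_-)\le\frac12$. Let $\mathcal A_n(\delta_+,\delta_-)$ be the set of symmetric $n\times n$ matrices with $\lambda_1=1$ and

$$\lambda_2,\dots,\lambda_n\in[-1+\delta_-,\,1-\delta_+].$$

The case $\delta_-=1$ is the positive semidefinite case. Let $v_1,\dots,v_n$ be corresponding orthonormal eigenvectors, and define

$$\rho(x)=\frac{x^TAx}{x^Tx},\qquad \Delta(x)=1-\rho(x).$$

We measure error by $\Delta$. It lies between $\delta_+\sin^2\angle(x,v_1)$ and $2\sin^2\angle(x,v_1)$. We write $c_\Omega$ for the vector $c$ with its entries outside $\Omega$ set to zero.

---

**Algorithm 1** Coordinate-wise power method [1]

1. **Input:** symmetric $A$, block size $k$, start $x^{(0)}$.
2. **for** $t=0,1,\dots$ **do**
3. &emsp;Set $c=Ax^{(t)}/\rho(x^{(t)})-x^{(t)}$.
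4. &emsp;Let $\Omega$ index $k$ entries of $c$ of largest magnitude.
5. &emsp;Set $x^{(t+1)}=x^{(t)}+c_\Omega$.

---

The iteration commutes with multiplication of $x$ by any nonzero scalar, so we omit normalization. For $k=n$ it is PM. We use the selection rule of [1, Eq. (1) and Section 2.1]. The pseudocode of [1] instead uses the previous Rayleigh quotient when selecting.

## 3 Optimization Interpretation

Near $v_1$, the residual of CPM on the matrix $1\oplus J$ follows, to first order,

$$c^{(t+1)}=c^{(t)}-d+Jd,\qquad d=c^{(t)}_\Omega,\tag{3}$$

where $\Omega$ indexes the $k$ largest magnitudes. We say that the coordinates in $\Omega$ *fire*: their residual is removed and then redistributed through $J$.

With $H=I-J$, iteration (3) is top-$k$ gradient descent on a quadratic with Hessian $H$. The energy $E(c)=c^TH^{-1}c$ satisfies

$$E(c^{(t+1)})=E(c^{(t)})-d^T(I+J)d.\tag{4}$$

The energy can be as large as $\|c\|^2/\delta_+$, and the decrease can be as small as $\delta_-\|d\|^2$. A slow orbit must have both properties most of the time. Its energy must sit in unselected coordinates, while the selected coordinates merely change sign.

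**Definition 3.1.** Let $J$ be symmetric with spectrum in $[-1+\delta_-,1-\delta_+]$. The pair $(J,c^{(0)})$ is a *$k$-gadget* with period $T$ and factor $\sigma\in[\frac12,1)$ if its orbit under (3) has two properties.

- In each of the first $T$ iterations, the selected entries are nonzero and strictly larger in magnitude than all other entries.
- $c^{(T)}=\sigma\Pi c^{(0)}$ for a signed permutation matrix $\Pi$ with $\Pi^2=I$ and $\Pi J=J\Pi$.

The orbit of a gadget repeats forever, up to the factor $\sigma\Pi$. Since $E$ is nonincreasing,

$$E(c^{(t)})\ge\sigma^{2\lceil t/T\rceil}E(c^{(0)})\ge\tfrac14\sigma^{2t/T}E(c^{(0)}).\tag{5}$$

## 4 Convergence Analysis

### 4.1 Upper Bound for Every Block Size

Let $G=\sum_{i\ge2}v_iv_i^T/(1-\lambda_i)$. The following lemma holds for any choice of coordinates.

**Lemma 4.1.** *Let $A\in\mathcal A_n(\delta_+,\delta_-)$, and let $x$ be a unit vector with residual $c$ and $\Delta(x)\le\delta/2$. For any $\Omega$, the step $d=c_\Omega$ satisfies*

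$$\Delta(x+d)\le\Delta(x)-\tfrac16d^T(I+A)d,\qquad\text{and}\qquad\Delta(x)\le4c^TGc.$$

**Theorem 4.2.** *Let $A\in\mathcal A_n(\delta_+,\delta_-)$ and $\Delta(x^{(0)})\le\delta/2$. For every $1\le k\le n$, Algorithm 1 satisfies*

$$\Delta(x^{(t+1)})\le\Big(1-\frac1{48\Lambda}\Big)\Delta(x^{(t)}).$$

*If $\|c-c_\Omega\|\le\phi\|c\|$ with $\phi<1$ at every iteration, then $(n-k)/k$ may be replaced by $\phi^2/(1-\phi^2)$ in (2).*

Two small changes to the algorithm avoid the product of the gaps.

**Proposition 4.3.** *Let $A\in\mathcal A_n(\delta_+,\delta_-)$ and $\Delta(x^{(0)})\le\delta/2$.*

*(a) If $A$ has nonnegative diagonal and each $\Omega$ is a fresh uniformly random $k$-set, then $\mathbb E\,\Delta(x^{(t)})\le(1-\frac{k\delta}{24n})^t\Delta(x^{(0)})$.*

*(b) With greedy selection and the half step $x+\frac12c_\Omega$, we have $\Delta(x^{(t)})\le(1-\frac{k\delta_+}{40n})^t\Delta(x^{(0)})$.*

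The proofs are in Appendix A.1.

### 4.2 Matching Lower Bound

**Theorem 4.4.** *Let $n\ge7/\delta_-$ and $1\le k\le n$. There is a matrix $A\in\mathcal A_n(\delta_+,\delta_-)$, and there are starts with arbitrarily small $\Delta(x^{(0)})>0$, for which Algorithm 1 meets no ties in choosing $\Omega$ and*

$$\Delta(x^{(t)})\ge\tfrac15e^{-Ct/\Lambda}\,\Delta(x^{(0)})\qquad\text{for all }t\ge0.$$

*Here $C$ is an absolute constant, and $C=10^6$ suffices. If $\delta_+=\delta_-$ and $2\le k<n$, then $A$ can be taken to have nonnegative diagonal.*

Theorems 4.2 and 4.4 give the complexity stated in the abstract. We have not optimized the constants. The proof of Theorem 4.4 is in Appendix A.6.

**Corollary 4.4.1.** *Let $\delta_+=\delta_-=\delta$, $n\ge7/\delta$, $2\le k\le n/2$ and $\varepsilon\le\frac1{10}$. There are a matrix and a start for which CPM needs $\Omega(\delta^{-2}\log\frac1\varepsilon)$ passes to reduce $\Delta$ by a factor $\varepsilon$. On the same input, $O(\delta^{-1}\log\frac1\varepsilon)$ passes suffice for PM, and suffice in expectation for uniformly random blocks of size $k$.*

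The two theorems also show how much of the residual may be left out when the gaps are equal. By Theorem 4.2, $\phi\le\sqrt\delta$ preserves the iteration count of PM near $v_1$, whereas [1] asks for $\phi=O(\delta)$. The order $\sqrt\delta$ cannot be raised. Take $n\ge7/\delta$ and $n-k=\lfloor K\delta n\rfloor$ with $1\le K\le1/(2\delta)$. Then $\phi=\sqrt{K\delta}$ is valid at every iteration, while $\Lambda\ge K/(2\delta)$.

### 4.3 Random Initialization

The starts in Theorem 4.4 are specially chosen. For the block size used in [1], the matrix itself can steer a random start onto the slow orbit.

**Theorem 4.5.** *For every $\delta\le10^{-4}$ there are $\varepsilon_0>0$ and matrices $A_n\in\mathcal A_n(\delta,\delta)$, for infinitely many $n$, with the following property. Fix $\varepsilon\le\varepsilon_0$, draw $x^{(0)}$ uniformly from the unit sphere, and let $n\to\infty$.*

- *With probability $1-o(1)$, CPM with $k=n/20$ needs $\Omega(\delta^{-2}\log\frac1\varepsilon)$ passes to reach $\Delta\le\varepsilon$.*
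- *With probability at least $0.99-o(1)$, PM needs $O(\delta^{-1}\log\frac1\varepsilon)$ passes.*

*The implied constants are absolute.*

The proof, in Appendix A.7, relies on the Rayleigh quotient scaling in (1). On these matrices a random vector has a tiny Rayleigh quotient, and dividing by it erases the start within two iterations.

## 5 Hard Instances

Our main gadget has four *slow blocks* $S_1,\dots,S_4$, which hold most of the energy. It also has a *cluster* $F\cup P$ of $k$ coordinates, whose indicator is an eigenvector with eigenvalue close to $-1$.

The cluster keeps the greedy rule busy while its amplitude exceeds the slow residuals, so it must be recharged. Since $I+J\succ0$, only a weak direct coupling to this eigenvector is possible. We let the selection rule do the recharging, with the help of a small spare set $X$ of size $|P|=\beta k$.

Table 1: Residuals at the start of a period, in the limit of small gaps. The largest slow residual stays near $1$.

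| Iteration | on $F$ | on $P$ | on $X$ | Selected |
|---|---|---|---|---|
| 1 | $1$ | $1$ | $0$ | $S_1$ |
| 2 | $\frac{1+\beta}{1-\beta}$ | $-1$ | $2$ | $F\cup X$ |
| 3 | $-(1+\beta)$ | $-(2+\beta)$ | $0$ | $F\cup P$ |
| 4 | $1+2\beta$ | $1+2\beta$ | $0$ | $F\cup P$ |

Firing $S_1$ leaves the mean of the cluster unchanged but reverses the sign on $P$. The set $X$ then takes the place of $P$ for one iteration. As a result the amplitude rises from $1$ to $1+2\beta$, and it takes order $1/\delta_-$ iterations to decay.

To fill a large matrix we use many copies of a gadget. Call an iteration *flat* if all selected magnitudes are equal, and call that magnitude its *level*. A gadget is *stackable* if its first period has three properties:

- The first iteration is flat.
- The magnitudes selected in a non-flat iteration are at least the level of the latest flat iteration.
- All selected magnitudes exceed $\sigma\|c^{(0)}\|_\infty$.

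**Lemma 5.1.** *A stackable $k$-gadget of dimension $N\le n-1$ and period $T$ yields a $k$-gadget of dimension $n-1$ with the same factor and period at least $nT/(2N)$.*

**Lemma 5.2.** *Let $\delta_\pm\le10^{-3}$. Let $r\ge\max(200,\,2100k\delta_-)$ be an integer with $k=r$ or $k\ge2r$. There is a $k$-gadget of dimension at most $k+5r$, with factor $(1-\delta_+)^2$ and period at least $r/(420k\delta_-)$. It is stackable if $k=r$.*

For small $k$ there is no room for such a cluster. We then use many one-coordinate oscillators, and each slow update recharges many of them slightly. Hadamard sign patterns keep the operator norm of this coupling small.

**Lemma 5.3.** *Let $\delta_\pm\le10^{-4}$ and $k\ge1$. There is a stackable $k$-gadget of some dimension $N\le0.03k/\delta_-$, with factor $1-5\delta_+$ and period at least $N/(1200k\delta_-)$.*

These lemmas are proved in Appendices A.2–A.4. Appendix A.5 transfers a gadget to the nonlinear method.

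## 6 Extensions to Other Iterative Methods

For the following two methods, (3) is exact. The proofs are in Appendix A.8.

### 6.1 Coordinate-wise Jacobi Method

Algorithm 4 of [1] applies the Jacobi update to the $k$ largest residuals of a linear system. Its analysis was left open there.

**Corollary 6.1.** *Let $\delta\le\frac12$, $n\ge7/\delta$, $2\le k\le n/2$ and $\varepsilon\le\frac1{10}$. Consider symmetric systems with unit diagonal whose Jacobi matrix has spectral radius at most $1-\delta$. In the worst case, the coordinate-wise Jacobi method needs $\Theta(\delta^{-2}\log\frac1\varepsilon)$ passes to reduce the squared energy-norm error by a factor $\varepsilon$.*

The ordinary Jacobi method needs $O(\delta^{-1}\log\frac1\varepsilon)$ passes on this class. The class includes systems that are not diagonally dominant, and our lower bound uses such systems.

### 6.2 Top-$k$ Gradient Descent

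Consider quadratics whose Hessian has spectrum in $[1/\kappa,1]$. For top-$k$ gradient descent with step $\omega$, the contraction factor proved in [4] is $1-\frac kn\cdot\frac{\omega(2-\omega)}\kappa$. Its order is sharp for long steps.

**Corollary 6.2.** *Let $\kappa\ge4$, $1\le\omega<2$, $n\ge7/(2-\omega)$, $1\le k\le n/2$ and $\varepsilon\le\frac1{10}$. In the worst case, reducing the objective gap by a factor $\varepsilon$ takes $\Theta\big(\frac nk\cdot\frac{\kappa}{2-\omega}\log\frac1\varepsilon\big)$ iterations.*

In particular, the step $\omega=2\kappa/(\kappa+1)$, which is the best constant step for full gradient descent, gives $\Theta(\frac nk\kappa^2\log\frac1\varepsilon)$.

## 7 Conclusion

We determined the worst-case local rate of the coordinate-wise power method for every block size, when $\delta\le\frac12$ and $n\ge7/\delta_-$. On indefinite matrices the greedy rule can pay for the product of the two spectral gaps, and halving the step removes this loss. Our hard matrices have entries of both signs. We leave open whether the loss can occur for graph adjacency matrices or for diagonally dominant systems.

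## A Appendix

Auxiliary notation is local to each subsection.

### A.1 Proofs of Lemma 4.1, Theorem 4.2 and Proposition 4.3

**Lemma 4.1.** Write $\rho=\rho(x)\ge\frac34$ and $y=x+d$. Each entry of $y$ equals the corresponding entry of $x$ or of $Ax/\rho$, so $\|y\|^2\le1+\rho^{-2}<3$. We have $(A-\rho I)x=\rho c$, $x^Tc=0$ and $d^Tc=\|d\|^2$. Hence

$$y^T(A-\rho I)y=d^T(\rho I+A)d\ge\tfrac12d^T(I+A)d,$$

where we used $I+A\succeq\delta_-I\succeq2(1-\rho)I$. Dividing by $\|y\|^2$ gives the first claim.

For $i\ge2$ we have $\rho-\lambda_i\ge(1-\lambda_i)/2$, so $|v_i^Tc|\ge(1-\lambda_i)|v_i^Tx|/2$. Therefore

$$c^TGc\ge\tfrac14\sum_{i\ge2}(1-\lambda_i)(v_i^Tx)^2=\tfrac14\Delta(x).\qquad\square$$

**Theorem 4.2.** For $i\ge2$ we have $1-\lambda_i^2\ge\delta$. Thus

$$G\preceq\delta^{-1}(I+A),\qquad G\preceq\delta_+^{-1}I.\tag{6}$$

Put $g=c-d$ and $\mathcal D=d^T(I+A)d\ge\delta_-\|d\|^2$. Greedy selection gives $\|g\|^2\le\frac{n-k}k\|d\|^2$. So

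$$c^TGc\le2d^TGd+2g^TGg\le2\Lambda\mathcal D.\tag{7}$$

By Lemma 4.1, $\Delta$ decreases by at least $\mathcal D/6\ge\Delta/(48\Lambda)$. In particular, the hypothesis $\Delta\le\delta/2$ persists. For the last claim, use $\|g\|^2\le\frac{\phi^2}{1-\phi^2}\|d\|^2$ instead. $\square$

**Proposition 4.3.** (a) By Lemma 4.1, $\Delta$ never increases. For a uniformly random $\Omega$,

$$\mathbb E\,\mathcal D=\frac{k(k-1)}{n(n-1)}\,c^T(I+A)c+\frac{k(n-k)}{n(n-1)}\sum_i(1+A_{ii})c_i^2.$$

By (6), both quadratic forms are at least $\delta\,c^TGc\ge\delta\Delta/4$. The two coefficients sum to $k/n$. Now apply Lemma 4.1.

(b) For $y=x+d/2$ we still have $\|y\|^2<3$, and

$$y^T(A-\rho I)y=\tfrac34\rho\|d\|^2+\tfrac14d^TAd\ge\tfrac5{16}\|d\|^2.$$

Finally, $\|d\|^2\ge\frac kn\|c\|^2\ge\frac kn\delta_+\Delta/4$ and $\frac5{192}>\frac1{40}$. $\square$

### A.2 Proof of Lemma 5.1

Take the direct sum of $M=\lfloor(n-1)/N\rfloor\ge n/(2N)$ copies, and start copy $i$ at $\xi_ic^{(0)}$. Pad the matrix and the vector with zeros. Choose the $\xi_i$ near $1$ so that two conditions hold:

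- Flat levels of different copies in their first periods never coincide.
- Every magnitude selected in the first period of any copy exceeds $\sigma\|c^{(0)}\|_\infty\max_i\xi_i$.

Consider a moment when every copy is about to make a flat iteration and some copy has not finished its first period. The largest level $\tau$ belongs to a unique copy, and this copy is unfinished. Its $k$ entries of magnitude $\tau$ are strictly the largest overall, so it makes its own next iteration.

Any non-flat iterations that follow in this copy select magnitudes at least $\tau$. They are therefore executed immediately, again with strict selection. Then every copy is once more about to make a flat iteration.

So after $MT$ iterations each copy has completed exactly one period. The direct sum of the matrices $\Pi$, extended by the identity, is the required symmetry. $\square$

### A.3 Proof of Lemma 5.2

**Coordinates.** Let $p=\lfloor r/100\rfloor$, so that $p\ge2$ and $p\ge r/150$. Take four slow blocks $S_1,\dots,S_4$ of size $r$, with indicators $s_j$. Put $s=\sum_js_j$ and $u=s_1-s_3$.

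Take clusters $C_1,C_2$ of sizes $K_1=r$ and $K_2=k-r$, with indicators $o_1,o_2$. If $k=r$, omit everything belonging to the second cluster. Split $C_i=F_i\cup P_i$ with $|P_i|=p$, and add a spare set $X_i$ of size $p$. The dimension is at most $k+4r+2p\le k+5r$.

Put $\beta_i=p/K_i\le0.01$, $P=P_1\cup P_2$, and

$$w=\sum_i\Big[(i+1)\Big(\frac{\beta_i}{1-\beta_i}\mathbf 1_{F_i}-\mathbf 1_{P_i}\Big)+2\,\mathbf 1_{X_i}\Big].$$

The vectors $s,u,w,o_1,o_2$ are mutually orthogonal, and $\|w\|^2\le13p/0.99+8p<22p$.

**Slow parameters.** Let $\mu=1-\delta_+$, and define

$$\alpha=\Big(\sum_{m=1}^4\mu^{-m}\Big)^{-1},\qquad y_j=\alpha\sum_{m=1}^{5-j}\mu^{-m}\quad(1\le j\le4).$$

Then $4\alpha\le\mu$, $y_1=1$, and $0<y_j\le\frac34$ for $j\ge2$. Moreover,

$$y_{j+1}+\alpha=\mu y_j\quad(j\le3),\qquad\alpha=\mu y_4.\tag{8}$$

Taken alone, the slow blocks are a block version of the identity-plus-rank-one example in [7].

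**Cluster parameters.** Let $T$ be the largest odd integer not exceeding $p/(2k\delta_-)$. The latter number is at least $r/(300k\delta_-)\ge7$. Hence $T\ge7$ and $T\ge r/(420k\delta_-)$.

Write $a_i=\beta_i+\theta_i(i+\beta_i)$. By the intermediate value theorem, we can choose $\theta_i\in(0,1)$ with

$$\theta_1^{T-3}a_1=\mu^2,\qquad\theta_2^{T-1}a_2=2\mu^2.\tag{9}$$

Since $a_i\ge i\theta_i(1+\beta_i)$, we get $\theta_i^T\le1/(1+\beta_i)$. Therefore

$$1-\theta_i\ge\frac{1-\theta_i^T}T\ge\frac p{2kT}\ge\delta_-.$$

In the other direction, $a_1<(1+\beta_1)^2$ and $\mu^2\ge\frac{150}{151}\ge\frac1{1+\beta_1}$. These give $\theta_1^4\ge\theta_1^{T-3}>(1+\beta_1)^{-3}$, so $\theta_1(1+\beta_1)>1$. Similarly, $a_2<2(1+\beta_2)$ gives $\theta_2>0.98$.

We can thus fix $\ell$ with

$$1<\ell<\min\{1/\theta_1,\ \theta_1(1+\beta_1)\},\qquad\mu\ell\ne\theta_1^ja_1\ \text{ for all integers }j.$$

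In particular, $\ell<1.01$.

**The matrix.** Let $\nu=\|w\|^2/(\ell^2r)<0.22$, and set

$$J=\frac\alpha rss^T-\sum_i\frac{\theta_i}{K_i}o_io_i^T+\frac{wu^T+uw^T}{\ell r}-\frac\nu ruu^T.$$

Its eigenvalue on $s$ is $4\alpha$, and its eigenvalue on $o_i$ is $-\theta_i$. On the plane of $u$ and $w$ it acts, in the normalized basis, as

$$\begin{pmatrix}-2\nu&\sqrt{2\nu}\\\sqrt{2\nu}&0\end{pmatrix}.$$

The eigenvalues $-\nu\pm\sqrt{\nu^2+2\nu}$ have magnitude below $0.92$. All remaining eigenvalues are zero. So the spectrum lies in $[-1+\delta_-,1-\delta_+]$.

**The orbit.** Start from

$$c^{(0)}=\ell\sum_jy_js_j+o_1-\frac2{\theta_2}o_2.$$

Put $z=\mu\ell(y_1s_2+y_2s_3+y_3s_4+y_4s_1)$. For $0\le\gamma\le0.22$, every entry of $z-\gamma\ell u$ has magnitude below $\ell$.

*Iteration 1* selects $S_1\cup C_2$. These entries have magnitude at least $\ell$, and the others have magnitude at most $1$. By (8),

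$$c^{(1)}=z-\nu\ell u+o_1+2o_2+w.$$

*Iteration 2* selects $\bigcup_i(F_i\cup X_i)$. These $k$ entries exceed $1+\beta_1>\ell$, the entries on $P$ equal $-1$, and the slow entries have magnitude below $\ell$. Here $d=o_1+2o_2+w+\mathbf 1_P$. With $\nu'=-w^T\mathbf 1_P/(\ell^2r)\in(0,0.05]$, we obtain

$$c^{(2)}=z-\nu'\ell u-\mathbf 1_P-\sum_i\theta_i(i+\beta_i)o_i.$$

*Iteration 3* selects $C_1\cup C_2$, since $\theta_i(i+\beta_i)>\ell$. Now $o_i^Td=-K_ia_i$ and $w^Td=\nu'\ell^2r$, so

$$c^{(3)}=z+\sum_i\theta_ia_io_i.$$

*The remaining $T-3$ iterations.* Firing a cluster now multiplies its residual by $-\theta_i$ and changes nothing else. By (8), firing $S_2$ replaces $z$ by

$$z'=\mu^2\ell(y_1s_3+y_2s_4+y_3s_1+y_4s_2)$$

and changes nothing else.

By (9), the magnitude on $C_2$ stays above $2\mu^2>1.9$, while all other magnitudes are below $1.02$. So $C_2$ is always selected. The other $r$ places go to $C_1$ or to the largest slow block.

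After $j$ further firings, $C_1$ has magnitude $\theta_1^{j+1}a_1$. For $j=T-4$ this equals $\mu^2$, which is below the value $\mu\ell$ waiting on $S_2$. For $j<T-4$ it is at least $\mu^2/\theta_1>\mu^2\ell=\|z'\|_\infty$. Hence in these iterations $S_2$ fires exactly once and $C_1$ fires exactly $T-4$ times. The choice of $\ell$ excludes ties.

Since $T$ is odd, (9) gives

$$c^{(T)}=z'-\mu^2o_1+\frac{2\mu^2}{\theta_2}o_2=\mu^2\Pi c^{(0)}.$$

Here $\Pi$ swaps $S_1$ with $S_3$, swaps $S_2$ with $S_4$, and negates all other coordinates. It fixes $s$ and negates $u,w,o_1,o_2$, so it commutes with $J$.

If $k=r$, the first iteration is flat with level $\ell=\|c^{(0)}\|_\infty$. Only iterations 2 and 3 are non-flat, and they select magnitudes above $\ell$. All selected magnitudes exceed $\mu^2\ell$. So the gadget is stackable. $\square$

### A.4 Proof of Lemma 5.3

It suffices to treat $k=1$. For general $k$, replace $(J,c^{(0)})$ by $(J\otimes\frac1k\mathbf 1\mathbf 1^T,\ c^{(0)}\otimes\mathbf 1)$.

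**Parameters.** Put $q=2\delta_-$, $\theta=1-q$, $\eta=5\delta_+$ and $\sigma=1-\eta$. Let $m$ be the power of two with $\frac1{100}<mq\le\frac1{50}$, and let $\mu=\sigma^{1/(2m)}$. Then

$$1-\mu^2\le2\eta/m\le q/10.$$

In particular, $\theta<\mu^2$. So $\gamma=\theta(\mu^{-2}-1)$ satisfies $\gamma\le q/10$ and $m\gamma\le2\eta$.

Let $h_t\in\{\pm1\}^m$, with $t$ taken modulo $m$, be the columns of a Hadamard matrix. Put $f_t=(h_t-h_{t+1})/2$, which has $m/2$ nonzero entries. Let $D$ be a diagonal matrix close to $I$, whose only purpose is to break ties. Define

$$b_t=D(qf_t-\gamma h_t),\qquad\chi_t=\sum_{i=0}^{m-1}\mu^{2i}\,b_t^TDf_{t+i},\qquad\zeta=\sigma-\frac\mu4-\frac\sigma{4\mu}.$$

We have $\sigma-\frac12\le\zeta\le\frac\sigma2$, where the upper bound uses $\mu+\sigma/\mu\ge2\sqrt\sigma\ge2\sigma$.

**The matrix.** Take $2m$ *sites* on a ring and $m$ *oscillators*, and set

$$J=\begin{pmatrix}R&B^T\\B&-\theta I\end{pmatrix}.$$

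The matrix $R$ has entries $\frac14$ between neighboring sites. Its diagonal is $\zeta$ at odd sites and $\zeta-\chi_t$ at site $2t$. Column $2t$ of $B$ is $b_t$, and the odd columns of $B$ vanish.

**A consistent schedule.** In round $t\in\mathbb Z$, fire the following coordinates one at a time:

1. site $2t$, with value $\mu^{2t}$;
2. each oscillator $i$ in the support of $f_t$, in increasing order of $i$, with value $\mu^{2t}(Df_t)_i$;
3. site $2t+1$, with value $\mu^{2t+1}$.

We first show that, for any $D$, there are residuals that obey the update in (3) along this schedule.

Let the oscillators hold $\theta\mu^{2t-2}Dh_t$ at the start of round $t$. After step 1 they hold $\mu^{2t}D(\theta h_t+qf_t)$. On the support of $f_t$ we have $f_t=h_t=-h_{t+1}$, so these are the scheduled values. Elsewhere $h_t=h_{t+1}$. After step 2 the oscillators therefore hold $\theta\mu^{2t}Dh_{t+1}$, as required for the next round.

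Define the residual of a site as the sum of the contributions it has received from its latest firing onward. Suppose site $j$ fires with value $\mu^j$. Before its next firing it receives:

- $R_{jj}\mu^j$ from itself;
- $\mu^{j+1}/4$ from its successor;
- $\sigma\mu^{j-1}/4$ from its predecessor;
- $\chi_t\mu^j$ from the oscillators, if $j=2t$.

These sum to $\sigma\mu^j=\mu^{j+2m}$, which is its next scheduled value.

Let $c^{(0)}$ be the residual at the start of round $0$. After $m$ rounds, that is, $T=m(m/2+2)$ iterations, the residual is $\sigma c^{(0)}$.

**The schedule is greedy.** First take $D=I$. Orthogonality of the $h_t$ gives

$$\sum_{i=0}^{m-1}|b_t^Tf_{t+i}|\le m(q+\gamma)\le0.022.$$

Also $\|b_t\|_1\le m(q+\gamma)\le0.022$. Since $\sum_if_{t+i}=0$ and $|\mu^{2i}-1|\le\eta$ for $0\le i<m$, we get $|\chi_t|\le0.022\eta$.

Consider a site that last fired with value $\mu^j$ and whose predecessor has not fired since. Completed rounds of oscillators contribute at most $0.022\mu^j$ to it, and so does a partial round. Its magnitude is thus at most

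$$\big(\tfrac12+0.022\eta+\tfrac14+0.044\big)\mu^j<0.8\mu^j.$$

The currently scheduled value has magnitude at least $\sigma\mu^j$, so this site does not compete. The only site not of this kind is the next one to fire. It remains to compare that site with the oscillators.

- In step 1, site $2t$ holds $\mu^{2t}$, and the oscillators have magnitude $\theta\mu^{2t-2}<\mu^{2t}$.
- In step 2, the pending oscillators have magnitude $\mu^{2t}$. Site $2t+1$ holds $\mu^{2t+1}$, and the other oscillators have magnitude $\theta\mu^{2t}$.
- In step 3, site $2t+1$ holds $\mu^{2t+1}>\theta\mu^{2t}$.

So the schedule is greedy, and the only ties are among pending oscillators.

**The spectrum.** Still take $D=I$. For a vector $y$ on the ring, put $L(y)=\sum_j(y_j-y_{j+1})^2$ and $\Phi=y^T(I-R)y$. Since $\frac12-R_{jj}\ge\eta/2-0.022\eta$,

$$\Phi\ge\tfrac14L(y)+0.47\eta\|y\|^2.$$

We have $By=\sum_t\big[\frac q2(y_{2t}-y_{2t-2})-\gamma y_{2t}\big]h_t$. Hence

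$$\|By\|^2\le mq^2L(y)+2m\gamma^2\|y\|^2\le\Phi/4,\qquad\|B\|^2\le m(q+\gamma)^2\le q/40.$$

At a unit vector $(y,x)$, the quadratic form of $I-J$ is therefore at least

$$\Phi-\sqrt\Phi\,\|x\|+\|x\|^2\ge\tfrac12(\Phi+\|x\|^2)>\delta_+.$$

The diagonal of $R$ is positive, so $I+R\succeq\frac12I$. Also $2|x^TBy|\le\frac14\|y\|^2+\frac q{10}\|x\|^2$. Thus the quadratic form of $I+J$ is at least $\frac14\|y\|^2+0.9q\|x\|^2>\delta_-$.

**Breaking the ties.** Now choose $D_{11}>\dots>D_{mm}$ close enough to $1$. The strict spectral bounds persist by continuity, and so do the finitely many strict comparisons in one period. The pending oscillators are now strictly ordered as scheduled.

Every iteration is flat, and every level in the first period exceeds $\sigma=\sigma\|c^{(0)}\|_\infty$. So the gadget is stackable. Finally, $N=3m\le0.03/\delta_-$ and $T/N\ge m/6\ge1/(1200\delta_-)$. $\square$

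### A.5 From Gadgets to the Nonlinear Method

Let $(J,c^{(0)})$ be a $k$-gadget on an index set $U$, and put $H=I-J$. Let $V$ be a disjoint nonempty set with normalized indicator $v$. For $a\in\mathbb R^U$, define

$$Wx=x_U+a\,v^Tx,\qquad A(a)=vv^T+I_U-W^THW.$$

Then $A(0)=vv^T\oplus J$, and $v-a$ is an eigenvector of $A(a)$ with eigenvalue $1$.

**Lemma A.1.** *Fix $\iota\in\{0,1\}$. For every small enough $s>0$ there is $e_*\in\mathbb R^U$ with $\|e_*\|=O(s)$ and the following property. Put $a=\iota e_*$. Algorithm 1 on $A(a)$, started at $v+e_*-a$, makes only strict selections, and*

$$\Delta(x^{(t)})=s^2E(c^{(t)})\,(1+O(s))$$

*uniformly in $t$, where $c^{(t)}$ is the orbit of the gadget.*

*Proof.* Write $x=v+e-a$ with $e\in\mathbb R^U$. Direct computation gives

$$\Delta=\frac{e^THe}{1+\|e-a\|^2},\qquad c_U=\frac{\Delta\cdot(e-a)-He}{1-\Delta},\qquad c_V=\frac{\Delta-a^THe}{1-\Delta}\,v.\tag{10}$$

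Force the algorithm to use the sets selected by the gadget. These repeat every $2T$ iterations. A forced step $e\mapsto e+c_\Omega$ is smooth near $(e,a)=(0,0)$. It fixes $e=0$, and its derivative there is $e\mapsto e-(He)_\Omega$ for every $a$.

So $2T$ forced steps give a map $e\mapsto Me+N(e,a)$, where $N$ and $\partial_aN$ are $O(\|e\|^2)$ and $\partial_eN$ is $O(\|e\|)$. With $\bar e=-H^{-1}c^{(0)}$ and $\lambda=\sigma^2$, we have $M\bar e=\lambda\bar e$.

We use the standard Lyapunov–Perron argument to find an orbit $e_j=s\lambda^j\bar e+u_j$ of this map with $a=\iota e_0$. Choose $\tau\in(\lambda^2,\lambda)$ that is not the modulus of an eigenvalue of $M$. Let $P_<$ and $P_>$ be the spectral projections of $M$ for moduli below and above $\tau$. Give sequences the norm $\sup_j\tau^{-j}\|u_j\|$. The operator

$$(\mathcal Rf)_j=\sum_{0\le i<j}M^{j-1-i}P_<f_i-\sum_{i\ge j}M^{j-1-i}P_>f_i$$

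is bounded, where negative powers are taken on the range of $P_>$. It satisfies $(\mathcal Rf)_{j+1}-M(\mathcal Rf)_j=f_j$.

Consider the map $u\mapsto\mathcal R\big(N(e_j,\iota e_0)\big)_{j\ge0}$ on the ball of radius $s$. There $\|e_j\|=O(s\lambda^j)$. So the map has values of norm $O(s^2)$ and Lipschitz constant $O(s)$. For small $s$ it has a fixed point, which gives a forced orbit with $e_j=s\lambda^j(\bar e+O(s))$ uniformly in $j$. Set $e_*=e_0$.

By (10), the residual at time $2Tj+i$, for $0\le i<2T$, is $s\lambda^j(c^{(i)}+O(s))$, with $c^{(i)}$ extended by zero to $V$. The selections of the gadget are strict. So for small $s$ the forced sets are exactly the greedy sets. The formula for $\Delta$ also follows from (10). $\square$

### A.6 Proof of Theorem 4.4

If $k=n$, take a matrix in the class with an eigenvector $v'$ whose eigenvalue has magnitude $1-\delta$. From $v_1+sv'$, PM satisfies $\Delta(x^{(t)})\ge(1-\delta)^{2t}\Delta(x^{(0)})$, which suffices.

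Let $k<n$. We construct a $k$-gadget of dimension $n-1$ with

$$\frac2T\log\frac1\sigma\le\frac{10^6}\Lambda.\tag{11}$$

The theorem then follows from (5) and Lemma A.1 with $\iota=0$ and $|V|=1$, for which $A=1\oplus J$.

**Large gaps.** Suppose $\max(\delta_+,\delta_-)\ge10^{-5}(n-k)/n$. Then $\Lambda\le(1+10^5)\,n/(k\delta)$.

On $k$ coordinates take $J=\pm\frac{1-\delta}k\mathbf 1\mathbf 1^T$ and $c^{(0)}=\mathbf 1$, with the plus sign exactly when $\delta=\delta_+$. This is a stackable gadget with period $1$ and factor $1-\delta$. Lemma 5.1 gives period at least $n/(2k)$. The left side of (11) is then at most $8k\delta/n$, which suffices.

**Small gaps.** Otherwise $\delta_\pm<10^{-5}$, and

$$n-k>10^5n\delta_->10^5,\qquad\Lambda\le\frac{2(n-k)}{k\delta_+\delta_-}.$$

There are three cases.

- If $k<200$, the gadget of Lemma 5.3 has dimension below $6/\delta_-\le n-1$. Stacking gives period at least $n/(2400k\delta_-)$.
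- If $200\le k<n/6$, use Lemma 5.2 with $r=k$. Stacking gives period at least $n/(5040k\delta_-)$.
- If $k\ge n/6$, use Lemma 5.2 with $r=\lfloor(n-k)/10\rfloor$. Then $2r\le k$, $k+5r\le n-1$, and $r\ge(n-k)/11\ge\max(200,2100k\delta_-)$. Pad with zeros. The period is at least $(n-k)/(4620k\delta_-)$.

In each case $T\ge(n-k)/(5040k\delta_-)$ and $\log(1/\sigma)\le6\delta_+$. This proves (11).

**The diagonal.** Let $\delta_+=\delta_-$ and $k\ge2$. Apart from the padding, the coordinates of each gadget above split into cells of size at least $2$ on which the rows of $J$ agree and $c^{(0)}$ is constant. In Lemma 5.2 the cells are the sets $S_j,F_i,P_i,X_i$. In the other gadgets they have size $k$.

On a cell of size $b$, the diagonal block of $J$ is $\frac\alpha b\mathbf 1\mathbf 1^T$ with $|\alpha|\le\|J\|\le1-\delta$. Replace it by $\frac\alpha{b-1}(\mathbf 1\mathbf 1^T-I)$. This does not change the action on vectors that are constant on cells, so the orbit is unchanged. The matrix still commutes with $\Pi$. The new eigenvalues $-\alpha/(b-1)$ lie in $[-1+\delta,1-\delta]$.

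Thus $J$ can be taken to have zero diagonal, and $1\oplus J$ then has nonnegative diagonal. $\square$

Corollary 4.4.1 follows because $\frac kn\Lambda\ge\frac1{2\delta^2}$ for $k\le n/2$. Its upper bounds are Theorem 4.2 with $k=n$ and Proposition 4.3(a).

### A.7 Proof of Theorem 4.5

**A matrix of fixed size.** Apply Lemma 5.2 with $k=r=200$ and both gaps equal to $2\delta$. Pad the gadget to dimension $3800$. Apply Lemma A.1 with $|V|=200$ and $\iota=1$, and fix a small $s$. This gives a matrix $\bar A\in\mathcal A_{4000}(\delta,\delta)$ with two properties.

First, its rows indexed by $V$ are equal, and $\bar Av=v+O(s)$. So the entries of $\bar Av$ on $V$ are strictly the largest in magnitude.

Second, the orbit $\bar x^{(t)}$ of CPM with block size $200$ from $\bar x^{(0)}=v$ makes strict selections. By (5),

$$\Delta(\bar x^{(t)})\ge\tfrac15e^{-10^5\delta^2t}\Delta(v)>0.\tag{12}$$

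**Enlarging the matrix.** Replace each coordinate by a fiber of $b$ coordinates, where $b$ is a multiple of $4$. Then $n=4000b$ and $k=200b$. Let $\tilde V$ be the union of the fibers over $V$, so that $|\tilde V|=k$. Put $h=b^{-1/6}$ and

$$A_n=A_0+h^2Z,\qquad A_0=\bar A\otimes\tfrac1b\mathbf 1\mathbf 1^T.$$

The matrix $Z$ vanishes outside $\tilde V$. On each fiber in $\tilde V$ it is a direct sum of copies of

$$\frac12\begin{pmatrix}0&1&-1&0\\1&0&0&-1\\-1&0&0&1\\0&-1&1&0\end{pmatrix}.$$

This block has eigenvalues $0,0,1,-1$ and annihilates constants. So the eigenvalues of $A_n$ are those of $\bar A$ together with $0$ and $\pm h^2$. Hence $A_n\in\mathcal A_n(\delta,\delta)$.

Take the start $x$ to be standard Gaussian. Below, $O_P$ and $o_P$ denote bounds in probability as $b\to\infty$, and bounds on vectors refer to $\|\cdot\|_\infty$. The first two Rayleigh quotients are almost surely nonzero. Indeed, for each fixed choice of $\Omega$ they are rational functions of $x$ that equal $1$ at the dominant eigenvector.

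**First iteration.** Let $\xi\in\mathbb R^{4000}$ consist of the fiber sums of $x$ divided by $\sqrt b$. It is standard Gaussian, and $A_0x=h^3(\bar A\xi)\otimes\mathbf 1$. The quantity $x^TZx$ is a sum of $50b$ independent centered terms, so $\rho(x)=O_P(h^5)$. Thus

$$h^{-2}\rho(x)\,c=Zx+h(\bar A\xi)\otimes\mathbf 1+O_P\big(h^3\sqrt{\log b}\big).$$

Outside $\tilde V$ this vector is $O_P(h)$. A coordinate $i\in\tilde V$ can therefore be unselected only if $|(Zx)_i|=O_P(h)$. Each such $(Zx)_i$ has law $N(0,\frac12)$, so by Markov's inequality only $O_P(hb)$ coordinates of $\tilde V$ are unselected. Equally many coordinates outside $\tilde V$ are selected.

Let $\psi$ be the common value of $\bar A\xi$ on $V$. It is a nondegenerate Gaussian whose law does not depend on $b$. The rescaled iterate $y=h^{-2}\rho(x)\,x^{(1)}$ has the form

$$y=Zx+h\psi\mathbf 1_{\tilde V}+e,$$

where $e$ is $O_P(h)$ on $O_P(hb)$ coordinates and $O_P(h^3\sqrt{\log b})$ elsewhere.

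**Second iteration.** The fiber averages of $Zx$ vanish, and those of $e$ are $O_P(h^2)$. Also $y=O_P(\sqrt{\log b})$. Hence

$$A_ny=h\psi A_0\mathbf 1_{\tilde V}+O_P\big(h^2\sqrt{\log b}\big).$$

We have $y^TA_0y=O_P(bh^2)$ and $|y^TZy|\le\|y\|^2$. Moreover, $\|y\|^2\ge b$ with probability $1-o(1)$. So $\rho(y)=O_P(h^2)$, and therefore

$$\frac{A_ny}{h\psi}=A_0\mathbf 1_{\tilde V}+o_P(1),\qquad\frac{\rho(y)\,y}{h\psi}=o_P(1).$$

By the first property of $\bar A$, the second iteration selects exactly $\tilde V$ with probability $1-o(1)$. After rescaling, $x^{(2)}=v\otimes\mathbf 1+o_P(1)$.

**Later iterations.** Suppose an iterate equals $\bar x^{(t)}\otimes\mathbf 1+o_P(1)$. The absolute row sums of $A_0$ and $Z$ are bounded independently of $b$. So its Rayleigh quotient and its residual agree, up to $o_P(1)$, with those of $\bar x^{(t)}$ repeated along fibers.

The selection at $\bar x^{(t)}$ is strict, so the next iterate is $\bar x^{(t+1)}\otimes\mathbf 1+o_P(1)$. By induction, $\Delta(x^{(t+2)})\to\Delta(\bar x^{(t)})$ in probability for each fixed $t$. Also $\Delta(x^{(0)})$ and $\Delta(x^{(1)})$ tend to $1$.

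Set $\varepsilon_0=(\Delta(v)/6)^2$. By (12), for fixed $\varepsilon\le\varepsilon_0$ and with probability $1-o(1)$, we have $\Delta(x^{(t)})>\varepsilon$ for all $t\le\frac1{2\cdot10^5}\delta^{-2}\log\frac1\varepsilon$. One pass is $20$ iterations, so the first claim follows.

**The power method.** At most $3999$ non-dominant eigenvalues exceed $h^2$ in magnitude. Let $x'$ be the projection of $x$ onto their eigenvectors. After $t\ge2$ power iterations,

$$\Delta\le2\,\frac{(1-\delta)^{2t}\|x'\|^2+h^8\|x\|^2}{(v_1^Tx)^2}.$$

Here $h^8\|x\|^2=O_P(b^{-1/3})$. With probability $0.99$, the ratio $\|x'\|^2/(v_1^Tx)^2$ is below an absolute constant. This gives the second claim. $\square$

### A.8 Proofs of Corollaries 6.1 and 6.2

For the Jacobi method on $Hx=b$ with unit diagonal, the residual $c=b-Hx$ follows (3) with $J=I-H$. The energy $E(c)$ is the squared energy-norm error, and $\delta_\pm=\delta$.

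For gradient descent on a quadratic $f$ with Hessian $Q$, the vector $c=-\omega\nabla f$ follows (3) with $J=I-\omega Q$. The energy is proportional to the objective gap. Here $\delta_+=\omega/\kappa\le\frac12$ and $\delta_-=2-\omega$.

Inequalities (6) and (7) hold with $H^{-1}$ in place of $G$ and $J$ in place of $A$. By (4), the energy therefore contracts by $1-\frac1{2\Lambda}$ per iteration.

For the lower bounds, add one zero coordinate to the gadget satisfying (11), and apply (5). For the Jacobi method, use the version with zero diagonal. Since $k\le n/2$, we have $\Lambda=\Theta\big(n/(k\delta_+\delta_-)\big)$, which gives both claims. $\square$
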